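# A PROJECTION PROOF OF THE OPTIMALITY CONDITIONS IN GENERALIZED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

### Abstract

Least-squares regression rests on one orthogonal projection. We show that one projection, onto a convex cone, also suffices when standard deviation is replaced by any finite, lower semicontinuous deviation measure on $\mathcal L^2$. The rescaled residual of this projection is the multiplier in the optimality conditions of Rockafellar, Uryasev and Zabarankin, and it gives their duality theorem at the same time. The proof needs no extension theorem, weak compactness, subdifferential calculus or prior dual representation of the measure. Short proofs of their existence and uniqueness theorems are included. These allow the measure to take infinite values, provided the optimal value is finite. Uniqueness requires a strict measure and regressors with no affine dependence.

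**Keywords:** *deviation measures, generalized linear regression, risk envelopes, duality, projection onto a cone.*

# 1 Introduction

To regress a random variable $Y$ on $X_1,\dots,X_n$ by least squares, one projects $Y$ onto the subspace of $\mathcal L^2$ spanned by the regressors and the constants. The residual is uncorrelated with every regressor, and this property identifies the coefficients.

Rockafellar, Uryasev and Zabarankin [8] replaced standard deviation in this problem by a general deviation measure $\mathcal D$. Their central result [8, Theorem 4] assumes that $\mathcal D$ is finite and lower semicontinuous. It says that coefficients giving a residual of mean zero are optimal exactly when some subgradient of $\mathcal D$ at that residual is uncorrelated with every regressor. This is recast as a duality theorem in [8, Theorem 5], and accompanied by results on existence and uniqueness [8, Theorems 2 and 3]. We reprove all four statements. The separate result on normal distributions [8, Theorem 6] is not considered.

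The proofs of the optimality conditions and duality in [8] draw on three results of a companion report [7]: a dual representation of $\mathcal D$, a general optimality theorem, and a formula for normal cones. The shortest earlier route we know comes from best approximation; see Singer [10] and, for asymmetric norms, Cobzaş [2, Section 6.1]. In the present setting that route has four steps:

1. Define a linear functional on the span of $Y$, the regressors and the constants.
2. Extend it to $\mathcal L^2$ by the Hahn–Banach theorem, keeping it below $\mathcal D$.
3. Obtain its continuity from Baire's theorem.
4. Represent it by a random variable through the Riesz theorem, that is, by projecting onto its kernel and rescaling the residual.

This is brief when the theorems are quoted, but the work of finding the multiplier is then left to the extension theorem.

Our proof dispenses with the first two steps. We keep the bound from Baire's theorem and make the projection in the last step directly, onto a cone written down from the data. One application of subadditivity shows that the residual is nonzero, and rescaling it gives the multiplier. This is the sense in which the proof is simpler: it uses only part of the tools of the earlier route, with nothing to extend and no appeal to Zorn's lemma. Apart from completeness of $\mathcal L^2$ and compactness in finite dimensions, Baire's theorem is the only result we quote.

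The tools themselves are classical. Projection onto a cone is the subject of Moreau [5]; see [3] for an account alongside Farkas-type theorems. Tangent cones are a standard means of finding supporting hyperplanes [1], and our cone is of that kind. The contribution here is the choice of the cone and of the point to project, together with estimate (8) below. Existence was proved in [8] by a recession criterion from [6], and for error measures in [9] and [4, Section 4.2]. Our existence proof is a version of the familiar normalization argument, which also appears in [4], and we claim no new idea for it.

# 2 Deviation Measures

We work in the real Hilbert space $\mathcal L^2$ of a probability space, with norm $\|W\|=(E[W^2])^{1/2}$. The definitions in this section and the next are those of [8].

**Definition 1** (deviation measures). *A functional $\mathcal D:\mathcal L^2\to[0,\infty]$ is a deviation measure if, for all $W,W'\in\mathcal L^2$,*

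- (D1) $\mathcal D(W+C)=\mathcal D(W)$ *for every constant* $C$,
- (D2) $\mathcal D(0)=0$ *and* $\mathcal D(\lambda W)=\lambda\mathcal D(W)$ *for every* $\lambda>0$,
- (D3) $\mathcal D(W+W')\le\mathcal D(W)+\mathcal D(W')$,
- (D4) $\mathcal D(W)=0$ *exactly when* $W$ *is constant.*

As in [8], $\mathcal D$ is assumed throughout to be a deviation measure that is *lower semicontinuous*, meaning that the sets $\{W\mid\mathcal D(W)\le r\}$ are closed. Finiteness will be stated where it is required.

**Definition 2** (risk envelope and subgradients). *The risk envelope of $\mathcal D$ is*

$$\mathcal Q=\{Q\in\mathcal L^2\mid E[(1-Q)W]\le\mathcal D(W)\text{ for all }W\in\mathcal L^2\}.$$

*The subgradient set $\partial\mathcal D(Z)$ consists of the $G\in\mathcal L^2$ such that $\mathcal D(Z')\ge\mathcal D(Z)+E[G(Z'-Z)]$ for all $Z'\in\mathcal L^2$.*

The expression for $\mathcal Q$ is formula (11) of [8]. Taking $W=\pm1$ in it gives

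$$EQ=1\quad\text{and}\quad\operatorname{covar}(Q,-W)=E[(1-Q)W]\qquad\text{for }Q\in\mathcal Q,\ W\in\mathcal L^2.\tag{1}$$

When $\mathcal D(Z)<\infty$, we also have

$$1-Q\in\partial\mathcal D(Z)\iff Q\in\mathcal Q\ \text{ and }\ E[(1-Q)Z]=\mathcal D(Z).\tag{2}$$

Indeed, if $G=1-Q$ is a subgradient, the choice $Z'=Z+W$ and D3 give $E[GW]\le\mathcal D(W)$, while $Z'=0$ gives $E[GZ]\ge\mathcal D(Z)$. For the converse, subtract $E[GZ]=\mathcal D(Z)$ from $E[GZ']\le\mathcal D(Z')$.

We need two standard facts, and include their proofs.

**Proposition 1** (boundedness). *If $\mathcal D$ is finite, there is $M>0$ such that $\mathcal D(W)\le M\|W\|$ for all $W$.*

**Proof.** Baire's theorem says that if countably many closed sets cover a nonempty complete metric space, one of them contains a ball. So $\mathcal D\le k$ on some closed ball with center $W_0$ and radius $r>0$, for some integer $k\ge1$. For $\|W\|\le r$, D3 gives $\mathcal D(W)\le k+\mathcal D(-W_0)$. By D2 we may take $M=(k+\mathcal D(-W_0))/r$. $\square$

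**Proposition 2** (projection onto a cone). *Let $\mathcal C\subset\mathcal L^2$ be a nonempty closed convex cone, and let $Y\in\mathcal L^2$. Then $\mathcal C$ has a unique point $K_*$ nearest to $Y$, and $R=Y-K_*$ satisfies*

$$E[RK]\le0\ \text{ for all }K\in\mathcal C,\qquad E[RY]=\|R\|^2.\tag{3}$$

**Proof.** Let $\rho$ be the distance from $Y$ to $\mathcal C$. For $K,K'\in\mathcal C$, convexity and the parallelogram law give

$$\|K-K'\|^2\le2\|Y-K\|^2+2\|Y-K'\|^2-4\rho^2.$$

Hence a minimizing sequence is Cauchy, and its limit $K_*$ is the only nearest point. For $K\in\mathcal C$ and $0<s<1$, the points $K_*+sK$ and $K_*-sK_*$ lie in $\mathcal C$. Thus $\|R-sK\|^2\ge\|R\|^2$ and $\|R+sK_*\|^2\ge\|R\|^2$. Expanding, dividing by $s$ and letting $s\to0$, we get $E[RK]\le0$ and $E[RK_*]\ge0$. It follows that $E[RK_*]=0$, so $E[RY]=\|R\|^2$. $\square$

# 3 Regression Problem

Fix $Y,X_1,\dots,X_n\in\mathcal L^2$, with $n=0$ allowed, and let $\mathcal X$ be the span of $1,X_1,\dots,X_n$.

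**Definition 3** (regression coefficients). *The residual of $(c,d)\in\mathbb R^n\times\mathbb R$ is $Z=Y-(c_1X_1+\dots+c_nX_n+d)$. Regression coefficients are the solutions $(c,d)$ of the problem*

$$(\mathcal P)\qquad\text{minimize }\mathcal D(Z)\text{ subject to }EZ=0.$$

By D1, the constraint serves only to fix $d$. The optimal value is therefore

$$\delta=\inf_{X\in\mathcal X}\mathcal D(Y-X).\tag{4}$$

**Theorem 1** (existence; [8, Theorem 2]). *If $\delta<\infty$, regression coefficients exist.*

**Proof.** By D1 we can choose $V_k\in\mathcal X$ with $EV_k=0$ and $\mathcal D(Y-V_k)\to\delta$. Put $t_k=1/(1+\|V_k\|)$ and $U_k=t_kV_k$, so that $t_k+\|U_k\|=1$. Since $\mathcal X$ is finite-dimensional, a subsequence of $(t_k,U_k)$ converges to some $(t,U)$ with $t\ge0$, $U\in\mathcal X$, $EU=0$ and $t+\|U\|=1$. Along it, lower semicontinuity and D2 give

$$\mathcal D(tY-U)\le\lim_k t_k\,\mathcal D(Y-V_k)=t\delta.$$

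If $t=0$, then $U$ is constant by D4, so $U=0$, which contradicts $t+\|U\|=1$. Hence $t>0$ and $\mathcal D(Y-U/t)\le\delta$. Any coefficients representing $U/t+EY\in\mathcal X$ then solve $(\mathcal P)$. $\square$

**Definition 4** (strictness). *The measure $\mathcal D$ is strict if the inequality in D3 is strict whenever $W$ and $W'$ are nonconstant, have finite deviations, and satisfy no relation $W'=aW+b$ with constants $a>0$ and $b$.*

**Theorem 2** (uniqueness; [8, Theorem 3]). *If $\delta<\infty$, $\mathcal D$ is strict, and $1,X_1,\dots,X_n$ are linearly independent, then the regression coefficients are unique.*

The condition $\delta<\infty$ is tacit in [8]. When it fails, every choice of coefficients has the value $\infty$.

**Proof.** Let $Z$ and $Z'$ be optimal residuals, so both have mean $0$ and deviation $\delta$. If $\delta=0$, both vanish by D4. Otherwise both are nonconstant. Their average is again a residual, so

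$$\mathcal D(Z+Z')\ge2\delta=\mathcal D(Z)+\mathcal D(Z').$$

Strictness forces $Z'=aZ+b$ with $a>0$. Comparing means gives $b=0$, and comparing deviations gives $a=1$. In either case $Z=Z'$, and linear independence determines the coefficients. $\square$

# 4 Optimality Conditions and Duality

The following construction is the heart of the proof.

**Proposition 3** (the multiplier). *If $\mathcal D$ is finite, there is $G\in\mathcal L^2$ such that*

$$E[GW]\le\mathcal D(W)\ \text{ for all }W\in\mathcal L^2,\qquad E[GX]=0\ \text{ for all }X\in\mathcal X,\tag{5}$$

$$E[GY]=\delta.\tag{6}$$

**Proof.** If $\delta=0$, take $G=0$. Otherwise let

$$\mathcal K=\{W-tY+X\mid W\in\mathcal L^2,\ X\in\mathcal X,\ t\ge0,\ \mathcal D(W)\le t\delta\}.\tag{7}$$

This is a convex cone by D2 and D3. For $K=W-tY+X$ as in (7), we use (4) and D2, then D3, then Proposition 1 to get

$$(1+t)\delta\le\mathcal D\big((1+t)Y-X\big)\le\mathcal D(Y-K)+\mathcal D(W)\le M\|Y-K\|+t\delta.\tag{8}$$

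So $\|Y-K\|\ge\delta/M$ for every $K\in\mathcal K$. The residual $R$ of the projection of $Y$ onto the closure of $\mathcal K$ is therefore nonzero. Put

$$G=\frac{\delta R}{\|R\|^2}.\tag{9}$$

By (3), $E[GY]=\delta$ and $E[GK]\le0$ for all $K\in\mathcal K$. Taking $K=W-(\mathcal D(W)/\delta)Y$ gives $E[GW]\le\mathcal D(W)$. Taking $K=\pm X$ gives $E[GX]=0$. $\square$

**Definition 5** (dual problem). *Following [8], the dual of $(\mathcal P)$ is*

$$(\mathcal P')\qquad\text{maximize }\operatorname{covar}(Q,-Y)\text{ over }Q\in\mathcal Q\text{ with }\operatorname{covar}(Q,X_j)=0\text{ for }j=1,\dots,n.$$

*Its Lagrangian is $L(Q,c)=\operatorname{covar}(Q,-Y)+\sum_jc_j\operatorname{covar}(Q,X_j)$.*

By (1), $Q$ is feasible in $(\mathcal P')$ exactly when $G=1-Q$ satisfies (5), and its objective value is then $E[GY]$.

**Theorem 3** (optimality and duality; [8, Theorems 4 and 5]). *Suppose that $\mathcal D$ is finite. Then $(\mathcal P)$ and $(\mathcal P')$ both have solutions, and their optimal values are equal. For any $(c,d)$ whose residual $Z$ has mean $0$, and any $Q\in\mathcal L^2$, the following are equivalent:*

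(a) *$(c,d)$ solves $(\mathcal P)$ and $Q$ solves $(\mathcal P')$;*

(b) *$1-Q\in\partial\mathcal D(Z)$, and $\operatorname{covar}(Q,X_j)=0$ for $j=1,\dots,n$;*

(c) *$Q$ solves $(\mathcal P')$, and $L(Q',c)\le L(Q,c)$ for all $Q'\in\mathcal Q$.*

*In particular, $(c,d)$ are regression coefficients if and only if $EZ=0$ and some $Q\in\mathcal L^2$ satisfies (b).*

**Proof.** For any feasible $Q$ in $(\mathcal P')$ and any residual $Z$, (5) gives

$$\operatorname{covar}(Q,-Y)=E[(1-Q)Z]\le\mathcal D(Z).\tag{10}$$

Thus no value in $(\mathcal P')$ exceeds $\delta$. Proposition 3 provides a feasible $Q$ with value $\delta$, and Theorem 1 provides a solution of $(\mathcal P)$. This proves the first assertion. It also shows that (a) is equivalent to

$$Q\text{ is feasible in }(\mathcal P')\quad\text{and}\quad E[(1-Q)Z]=\mathcal D(Z).\tag{11}$$

By (2), condition (b) is equivalent to (11) as well.

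For (c), note that $L(Q',c)=E[(1-Q')Z]$ on $\mathcal Q$, by (1). This is at most $\mathcal D(Z)$, and the bound is attained: apply Proposition 3 with $n=0$ and $Z$ in place of $Y$. Hence (c) says that $Q$ solves $(\mathcal P')$ and $E[(1-Q)Z]=\mathcal D(Z)$. This implies (11), and it follows from (a) and (11) together.

The last assertion holds because $(\mathcal P')$ has a solution. $\square$

**Example 1** (least squares). *For standard deviation $\mathcal D=\sigma$ with $\delta>0$, the variable $R$ in (9) is the least-squares residual $Z_*$. Thus $G=Z_*/\sigma(Z_*)$, and the equations in (5) are the normal equations.*

**Detail.** Write $Y=X_*+Z_*$ with $X_*\in\mathcal X$ and $Z_*$ orthogonal to $\mathcal X$, so that $\|Z_*\|=\delta$. For $K=W-tY+X$ as in (7), we have $E[Z_*K]\le\delta\sigma(W)-t\delta^2\le0$. Hence

$$\|Y-K\|^2=\|Z_*\|^2-2E[Z_*K]+\|X_*-K\|^2\ge\|Z_*\|^2,$$

with equality at $K=X_*\in\mathcal K$. $\square$

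The construction also tells us which multiplier has been found, and when one exists for a measure that takes infinite values.

**Proposition 4** (the multiplier of least variance). *Suppose that $0<\delta<\infty$, with $\mathcal D$ not necessarily finite. Then $(\mathcal P')$ has a feasible point of value $\delta$ if and only if $Y$ lies outside the closure of $\mathcal K$. In that case $Q=1-\delta R/\|R\|^2$ is the unique such point of least variance.*

**Proof.** If $Y$ lies outside the closure, the proof of Proposition 3 applies from (9) onward; the inequality in (5) is trivial when $\mathcal D(W)=\infty$.

Conversely, let $Q'$ be feasible with value $\delta$, and put $G'=1-Q'$. For $K$ as in (7), we have $E[G'K]\le\mathcal D(W)-t\delta\le0$. By continuity $E[G'K]\le0$ on the closure of $\mathcal K$, in particular at $K=Y-R$. Therefore

$$\delta\le E[G'R]\le\|G'\|\,\|R\|=\sigma(Q')\,\|R\|.$$

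So $R\ne0$ and $\sigma(Q')\ge\delta/\|R\|$. By the equality case of the Cauchy–Schwarz inequality, this bound is attained exactly when $G'=\delta R/\|R\|^2$. $\square$

# 5 Conclusions

For a finite, lower semicontinuous deviation measure, the optimality conditions and the duality theorem of generalized linear regression follow from projecting $Y$ onto the closure of the cone (7). The assumptions of finiteness and semicontinuity serve in this construction to keep $Y$ at a positive distance from the cone, through estimate (8). When the optimal value is positive, the resulting multiplier is the dual solution of least variance. For standard deviation, the construction returns the ordinary least-squares residual.
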